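\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{standing}{Standing Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bXcal}{\boldsymbol{\mathcal{X}}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\tx}{\tilde{\boldsymbol{x}}}
\newcommand{\ty}{\tilde{\boldsymbol{y}}}
\newcommand{\tz}{\tilde{z}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\nc}{\mathrm{N}}
\newcommand{\zer}{\mathrm{zer}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ellF}{\ell_{\mathrm{F}}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

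\title{The preconditioned Forward-Backward method for Generalized Equilibrium seeking is a virtual-queue method: A short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of the theorem of Belgioioso and Grammatico that the preconditioned forward-backward algorithm converges globally to a variational generalized Nash equilibrium. The proof covers strategies and multipliers, over the full range of step sizes. Specifically, we shift the multiplier so that it obeys the virtual-queue recursion of Yu and Neely. One iteration then consists of a gradient step, a projection and a maximum of two vectors. Each satisfies one elementary inequality, and the three inequalities add up to a Lyapunov decrease. No operator splitting, cocoercivity or block-matrix estimate is needed.
\end{abstract}

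\section{Introduction}

In a generalized aggregative game, noncooperative agents interact through the average of their decisions and through shared constraints. Projected-gradient algorithms suit these games well: each agent takes a local gradient step, while a coordinator updates a price for the shared constraints. An algorithm of this type was proposed in \cite{paccagnan}. Building on \cite{yi}, Belgioioso and Grammatico identified it as a preconditioned forward-backward (pFB) method, and proved its global convergence for strongly monotone games under explicit bounds on the step sizes \cite[Th.~1]{BG}. The iteration is also an instance of the primal-dual splitting of Condat and V\~u \cite{condat,vu}.

We know of two routes to this theorem. The first one \cite{BG,condat,vu} shows that a forward operator and a resolvent are averaged in the norm induced by a block matrix, and then invokes the theorems on composition and iteration of averaged operators. The second, and shorter, one estimates the distance to a solution directly, see \cite[Th.~1, 5]{lorenz} with zero inertia and, for gradient mappings, \cite[\S 5.1.2]{dai}. It still starts from an implicit primal-dual inclusion, and it produces an error term that has to be absorbed via cocoercivity and a block-matrix inequality.

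In this paper, we work with explicit updates only. After the substitution $z=\lambda-\gamma A\bx$, the multiplier update is a maximum of two vectors. This recursion is due to Yu and Neely \cite{yu17,yu16}, who used it to obtain rates for averaged iterates in convex programming. Our contribution is to compare it with its own equilibrium. The Lipschitz continuity of the maximum then yields a cross term that exactly cancels the one from the agents' projections. What remains is the textbook contraction estimate for an unconstrained gradient step, and the step-size condition of that estimate is the one in \cite[Th.~1]{BG}.

\subsection*{Basic notation}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, and $\norm{v}_Q^2:=\langle v,Qv\rangle$ for a symmetric matrix $Q\succ0$. The operator $\col(\cdot)$ stacks vectors and $\otimes$ is the Kronecker product. Inequalities and maxima of vectors are componentwise.

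\subsection*{Projections and maxima}
Let $S$ be nonempty, closed and convex. Its normal cone is $\nc_S(x):=\{v \mid \langle v,s-x\rangle\le0 \ \forall s\in S\}$ for $x\in S$, and is empty for $x\notin S$. The projection $x=\proj_S(v)$ is characterized by $v-x\in\nc_S(x)$. If also $x'=\proj_S(v')$, then adding $\langle v-x,x'-x\rangle\le0$ and $\langle v'-x',x-x'\rangle\le0$ gives
\begin{equation}\label{eq:proj}
\norm{x-x'}^2\le\langle x-x',\,v-v'\rangle .
\end{equation}
If two real numbers move by at most $\delta$ each, so does their maximum. Hence, componentwise and then summing, all vectors $s,t,s',t'\in\R^m$ satisfy
\begin{equation}\label{eq:max}
\norm{\max\{s,t\}-\max\{s',t'\}}^2\le\norm{s-s'}^2+\norm{t-t'}^2 .
\end{equation}

\section{Generalized aggregative games}

\subsection{Mathematical formulation}
We adopt the setup of \cite{BG}. Given the strategies $\bx_{-i}$ of the others, each agent $i\in\Ncal:=\{1,\dots,N\}$ solves
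\begin{equation}\label{eq:game}
\min_{x_i\in\Omega_i}\ J_i(x_i,\bx_{-i})\quad\text{s.t.}\quad A\bx\le b,
\end{equation}
where $\Omega_i\subseteq\R^n$, $\bx:=\col(x_1,\dots,x_N)$, $A\in\R^{m\times nN}$ and $b\in\R^m$. The game is aggregative if $J_i$ depends on $\bx_{-i}$ only through $\frac1N\sum_j x_j$, although the proof does not use this. Let $\bOmega:=\Omega_1\times\dots\times\Omega_N$ and $\bXcal:=\{\bx\in\bOmega\mid A\bx\le b\}$.

\smallskip
\begin{standing}[Costs]
Every $J_i$ is convex and continuously differentiable in $x_i$. \hfill$\square$
\end{standing}

\smallskip
\begin{standing}[Constraints]\label{ass:sets}
Every $\Omega_i$ is nonempty, convex and compact, and Slater's condition holds: $\bXcal$ meets the relative interior of $\bOmega$. \hfill$\square$
\end{standing}
\smallskip

The strict version of Slater's condition, $A\bx<b$ for some $\bx\in\bOmega$, implies this one, because the relative interior of $\bOmega$ is dense in $\bOmega$.

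\subsection{Pseudo-gradient and variational equilibria}
The pseudo-gradient is $F(\bx):=\col(\{\nabla_{x_i}J_i(x_i,\bx_{-i})\}_{i\in\Ncal})$. A \emph{variational generalized Nash equilibrium} is a point $\bx^*\in\bXcal$ such that
\begin{equation}\label{eq:VI}
\langle F(\bx^*),\bv-\bx^*\rangle\ge0\quad\text{for all }\bv\in\bXcal .
\end{equation}
By convexity, such a point solves the $N$ problems in \eqref{eq:game} simultaneously.

\smallskip
\begin{standing}[Strong monotonicity]\label{ass:mon}
There are $\eta,\ellF>0$ such that, for all $\bx,\bv\in\bOmega$,
\begin{align*}
\langle F(\bx)-F(\bv),\bx-\bv\rangle&\ge\eta\norm{\bx-\bv}^2,\\
\norm{F(\bx)-F(\bv)}&\le\ellF\norm{\bx-\bv}. \tag*{$\square$}
\end{align*}
\end{standing}

\section{Variational equilibria as zeros of the KKT operator}

The Karush--Kuhn--Tucker (KKT) operator of \eqref{eq:VI} is
\begin{equation}\label{eq:T}
T:\begin{bmatrix}\bx\\ \lambda\end{bmatrix}\mapsto
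\begin{bmatrix}\nc_{\bOmega}(\bx)+F(\bx)+A^\top\lambda\\ \nc_{\R^m_{\ge0}}(\lambda)-(A\bx-b)\end{bmatrix}.
\end{equation}
Let $\balpha:=\diag(\alpha_1,\dots,\alpha_N)\otimes I_n$, with all $\alpha_i>0$. Since $\nc_{\bOmega}(\bx)$ is the product of the cones $\nc_{\Omega_i}(x_i)$, multiplication by $\balpha$ leaves it unchanged. Thus, $\col(\bx,\lambda)$ belongs to the set $\zer(T)$ of zeros of $T$ if and only if
\begin{subequations}\label{eq:KKT}
\begin{gather}
\bx=\proj_{\bOmega}\big[\bx-\balpha(F(\bx)+A^\top\lambda)\big],\label{eq:KKTa}\\
\lambda\ge0,\quad A\bx\le b,\quad\langle\lambda,A\bx-b\rangle=0.\label{eq:KKTb}
\end{gather}
\end{subequations}
In that case $\bx$ solves \eqref{eq:VI}, since $\langle F(\bx),\bv-\bx\rangle\ge\langle\lambda,b-A\bv\rangle\ge0$ for all $\bv\in\bXcal$.

Like the earlier proofs, ours starts from the standard fact that a zero exists. This is the only place where we rely on cited results.

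\smallskip
\begin{proposition}\label{prop:ex}
The set $\zer(T)$ is nonempty. \hfill$\square$
\end{proposition}
\smallskip

\begin{proof}
A variational inequality with a continuous mapping on a nonempty compact convex set has a solution \cite[Cor.~2.2.5]{FP}, so some $\bx^*$ solves \eqref{eq:VI}. By the multiplier theorem \cite[Th.~28.2]{rock}, if a linear function $\varphi$ has finite infimum on $\bXcal$ and Slater's condition holds, then there is $\lambda^*\ge0$ such that $\varphi(\bv)+\langle\lambda^*,A\bv-b\rangle$ has that same infimum on $\bOmega$. For $\varphi(\bv)=\langle F(\bx^*),\bv-\bx^*\rangle$, this gives
\[
\langle F(\bx^*),\bv-\bx^*\rangle+\langle\lambda^*,A\bv-b\rangle\ge0\quad\forall\bv\in\bOmega .
\]
The choice $\bv=\bx^*$ yields \eqref{eq:KKTb}. The inequality then reads $-F(\bx^*)-A^\top\lambda^*\in\nc_{\bOmega}(\bx^*)$, which is \eqref{eq:KKTa}.
\end{proof}

\section{Preconditioned Forward-Backward algorithm}

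\subsection{The algorithm and its convergence}

\begin{center}
\begin{minipage}{\columnwidth}
\hrule\smallskip
\textit{Algorithm 1}: pFB \cite[Alg.~1]{BG}
\smallskip\hrule
\begin{align*}
\bx^{k+1}&=\proj_{\bOmega}\big[\bx^k-\balpha(F(\bx^k)+A^\top\lambda^k)\big]\\
\lambda^{k+1}&=\proj_{\R^m_{\ge0}}\big[\lambda^k+\gamma(2A\bx^{k+1}-A\bx^k-b)\big]
\end{align*}
\hrule
\end{minipage}
\end{center}

We allow any $\lambda^0\in\R^m$ and any $\bx^0$ at which $F$ is defined; for $k\ge1$, we have $\bx^k\in\bOmega$ and $\lambda^k\ge0$. By \eqref{eq:KKT}, every zero of $T$ is a fixed point of Algorithm~1.

\smallskip
\begin{theorem}[Global convergence, {\cite[Th.~1]{BG}}]\label{th:main}
Let $\alpha_i\in(0,2\eta/\ellF^2)$ for all $i\in\Ncal$, let $\alpha_{\max}:=\max_i\alpha_i$, and let
\[
0<\gamma<\gamma_{\max}:=\frac{1}{\norm{A}^2}\Big(\frac1{\alpha_{\max}}-\frac{\ellF^2}{2\eta}\Big),
\]
with $\gamma_{\max}:=\infty$ if $A=0$. Then, from every initial condition, the iterates $\col(\bx^k,\lambda^k)$ of Algorithm~1 converge to a point of $\zer(T)$. \hfill$\square$
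\end{theorem}
\smallskip

\begin{proof}
The proof is given in Section~\ref{sec:CA}.
\end{proof}
\smallskip

From now on, the step sizes are as in Theorem~\ref{th:main}. With $q:=1/\alpha_{\max}-\gamma\norm{A}^2$, the bounds say that $q>\ellF^2/(2\eta)$. We use them only through
\begin{equation}\label{eq:Q}
\begin{aligned}
Q&:=\balpha^{-1}-\gamma A^\top A\succeq qI\succ0,\\
\varepsilon&:=2\eta-\ellF^2/q>0 .
\end{aligned}
\end{equation}

\subsection{The pFB algorithm is a virtual-queue method}

\begin{lemma}\label{lem:queue}
Along every trajectory of Algorithm~1, the shifted multiplier $z^k:=\lambda^k-\gamma A\bx^k$ and the gradient step
\begin{subequations}\label{eq:queue}
\begin{equation}
\by^k:=\bx^k-Q^{-1}F(\bx^k)\label{eq:qa}
\end{equation}
satisfy
\begin{align}
\bx^{k+1}&=\proj_{\bOmega}\big[\balpha(Q\by^k-A^\top z^k)\big],\label{eq:qb}\\
z^{k+1}&=\max\big\{z^k+\gamma(A\bx^{k+1}-b),\,-\gamma A\bx^{k+1}\big\}.\label{eq:qc}
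\end{align}
\end{subequations}
\end{lemma}
\smallskip

\begin{proof}
By definition, $Q\by^k-A^\top z^k=\balpha^{-1}\bx^k-F(\bx^k)-A^\top\lambda^k$, which gives \eqref{eq:qb}. For \eqref{eq:qc}, subtract $\gamma A\bx^{k+1}$ from both sides of $\lambda^{k+1}=\max\{z^k+\gamma(2A\bx^{k+1}-b),0\}$.
\end{proof}

\smallskip
\begin{remark}[Virtual queues]
With $h(\bx):=\sqrt\gamma\,(A\bx-b)$ and $r^k:=(z^k+\gamma b)/\sqrt\gamma$, equation \eqref{eq:qc} becomes
\[
r^{k+1}=\max\{r^k+h(\bx^{k+1}),\,-h(\bx^{k+1})\},
\]
the queue update of \cite{yu17,yu16}. If $F$ is a gradient and the $\alpha_i$ are equal, then Algorithm~1 is \cite[Alg.~3]{yu16}, up to initialization. Related substitutions link primal-dual methods to linearized multiplier methods, see e.g.\ \cite{chan}. \hfill$\square$
\end{remark}

\section{Convergence Analysis}\label{sec:CA}

We derive one inequality from each line of \eqref{eq:queue} and add them up. Given a zero $\col(\bx^*,\lambda^*)$ of $T$, Lemma~\ref{lem:queue} applies also to the constant trajectory at that zero, whose variables we call $\bx^*,\by^*,z^*$. A tilde denotes the deviation from it: $\tx^k:=\bx^k-\bx^*$, $\ty^k:=\by^k-\by^*$, $\tz^k:=z^k-z^*$.

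\smallskip
\begin{lemma}\label{lem:descent}
For every zero of $T$ and all $k\ge1$, the quantity $V_k:=\norm{\tx^k}_Q^2+\gamma^{-1}\norm{\tz^k}^2$ satisfies
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\varepsilon\norm{\tx^k}^2 .
\end{equation}
\end{lemma}
\smallskip

\begin{proof}
Let $p:=\langle A\tx^{k+1},\,\tz^k+\gamma A\tx^{k+1}\rangle$.

\emph{Gradient step.} With $g:=F(\bx^k)-F(\bx^*)$, Assumption~\ref{ass:mon} and \eqref{eq:Q} give
\begin{align}
\norm{\ty^k}_Q^2&=\norm{\tx^k}_Q^2-2\langle g,\tx^k\rangle+\langle g,Q^{-1}g\rangle\nonumber\\
&\le\norm{\tx^k}_Q^2-\varepsilon\norm{\tx^k}^2 .\label{eq:i1}
\end{align}

\emph{Projection.} Apply \eqref{eq:proj} to block $i$ of \eqref{eq:qb}, divide by $\alpha_i$ and sum over $i$, to get $\norm{\tx^{k+1}}^2_{\balpha^{-1}}\le\langle\tx^{k+1},Q\ty^k-A^\top\tz^k\rangle$. Since $\balpha^{-1}=Q+\gamma A^\top A$, this reads
\[
\norm{\tx^{k+1}}_Q^2+p\le\langle\tx^{k+1},Q\ty^k\rangle .
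\]
The right-hand side is at most $\frac12\norm{\tx^{k+1}}_Q^2+\frac12\norm{\ty^k}_Q^2$, so
\begin{equation}\label{eq:i2}
\norm{\tx^{k+1}}_Q^2\le\norm{\ty^k}_Q^2-2p .
\end{equation}

\emph{Maximum.} Apply \eqref{eq:max} to \eqref{eq:qc}:
\begin{align}
\norm{\tz^{k+1}}^2&\le\norm{\tz^k+\gamma A\tx^{k+1}}^2+\norm{\gamma A\tx^{k+1}}^2\nonumber\\
&=\norm{\tz^k}^2+2\gamma p .\label{eq:i3}
\end{align}

The sum of \eqref{eq:i1}, \eqref{eq:i2} and $\gamma^{-1}$ times \eqref{eq:i3} is \eqref{eq:descent}.
\end{proof}

\smallskip
\textit{Proof of Theorem~\ref{th:main}:}
Take $\col(\bx^*,\lambda^*)\in\zer(T)$, by Proposition~\ref{prop:ex}. By \eqref{eq:descent}, $\varepsilon\sum_{k\ge1}\norm{\tx^k}^2\le V_1$ and $V_k\le V_1$ for $k\ge1$. Hence $\bx^k\to\bx^*$, and $\lambda^k=z^k+\gamma A\bx^k$ is bounded. Let $\bar\lambda\ge0$ be the limit of a subsequence of $(\lambda^k)$.

We claim that $\col(\bx^*,\bar\lambda)\in\zer(T)$. Passing to the limit along the subsequence in the first line of Algorithm~1 gives \eqref{eq:KKTa}. For \eqref{eq:KKTb}, we know that $A\bx^*\le b$. If $(A\bx^*-b)_j<0$, then $\gamma(2A\bx^{k+1}-A\bx^k-b)_j$ has a negative limit. Thus $\lambda_j^{k+1}\le\max\{\lambda_j^k-\delta,0\}$ for some $\delta>0$ and all large $k$, so $\lambda_j^k$ is eventually zero and $\bar\lambda_j=0$. This proves the claim.

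Finally, apply Lemma~\ref{lem:descent} to the zero $\col(\bx^*,\bar\lambda)$. The corresponding $V_k$ is nonincreasing and tends to $0$ along the subsequence. Therefore $V_k\to0$, that is, $\col(\bx^k,\lambda^k)\to\col(\bx^*,\bar\lambda)$.
\hfill$\blacksquare$

\smallskip
\begin{remark}[Inactive constraints]
The proof also shows that the multiplier of each constraint that is inactive at $\bx^*$ is exactly zero after finitely many iterations. \hfill$\square$
\end{remark}

\smallskip
\begin{remark}[Origin of the ingredients]
The function $V_k$ is the usual one in different coordinates. It equals the squared distance from $\col(\bx^k,\lambda^k)$ to $\col(\bx^*,\lambda^*)$ in the metric
\[
\Phi_{\rm s}=\begin{bmatrix}\balpha^{-1}&-A^\top\\-A&\gamma^{-1}I\end{bmatrix}
\]
of \cite{he,condat,vu,BG}, and $Q$ appears in \cite[Lemma~4]{BG} as a Schur complement. Inequality \eqref{eq:i1} is the classical estimate for the projection method \cite[\S 12.1]{FP}. Inequality \eqref{eq:i3} is the analogue, for the deviation of the queue from its equilibrium, of the drift bound on the queue itself in \cite[Lemma~6]{yu16}. The last paragraph of the proof of Theorem~\ref{th:main} is the standard Fej\'er--Opial argument \cite{opial}. \hfill$\square$
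\end{remark}

\smallskip
\begin{remark}[Comparison with the earlier proofs]
Unlike \cite{BG}, we use no maximal monotonicity, resolvents or theorems on averaged operators. The direct argument of \cite{lorenz,dai}, specialized to Algorithm~1, can avoid these too. However, it has to
\begin{enumerate}
\item recast the two updates as one implicit monotone inclusion involving $\Phi_{\rm s}$;
\item expand it by the three-point identity, keeping the increment $\col(\bx^{k+1}-\bx^k,\lambda^{k+1}-\lambda^k)$;
\item bound the mixed term $\langle F(\bx^k)-F(\bx^*),\bx^{k+1}-\bx^*\rangle$ by cocoercivity and a weighted Young inequality;
\item absorb the resulting error by proving that $\Phi_{\rm s}-\diag\big(\tfrac{\ellF^2}{2\eta}I,0\big)\succ0$, so that the increments vanish.
\end{enumerate}
Here the substitution in Lemma~\ref{lem:queue} takes the place of step 1. Lemma~\ref{lem:descent} contains no increments and no error term, so there is no weight to tune and nothing to absorb, and it gives $\bx^k\to\bx^*$ at once. Cluster points are then identified by complementarity. The saving relies on strong monotonicity and on the constraints being componentwise inequalities. Both are hypotheses of Theorem~\ref{th:main}, whereas \cite{vu,lorenz} treat more general inclusions. \hfill$\square$
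\end{remark}

\section{Conclusion}
With the multiplier shifted by $\gamma A\bx$, the preconditioned forward-backward algorithm is a gradient step, a projection and a maximum. One elementary inequality for each suffices to prove its global convergence, for all the step sizes in \cite[Th.~1]{BG}.

\end{document}
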